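# Zeros of Schrödinger operators in characteristic function spaces: a Marcinkiewicz theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörr, Ebner and Henze based a test for multivariate normality on the fact that the harmonic oscillator annihilates the standard normal characteristic function. We ask which other Schrödinger operators $-\Delta+V$ annihilate a characteristic function, and we give a complete answer in every dimension if $V$ is a polynomial or, more generally, an entire function of zero exponential type. The potential must then be a polynomial of degree at most two. The distribution is the product of a normal law on a subspace and a law on a centred sphere in the orthogonal complement, so it is normal if it has a density. The growth condition is sharp. The result contains the theorems of Marcinkiewicz and Ostrovskii on zero-free characteristic functions, but it allows zeros. As a consequence, no eigenfunction for a polynomial potential of degree greater than two is positive definite.

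## 1 Introduction

Let $X$ be a $d$-dimensional random (column) vector, $d\ge1$, with distribution $\mathbb P^X$ and characteristic function $\psi_X$. We write $\Delta$ for the Laplace operator and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$. Dörr, Ebner and Henze [4] showed that $\exp(-\|t\|^2/2)$ is the only square integrable solution of
$$\Delta\psi(t)=(\|t\|^2-d)\psi(t),\qquad \psi(0)=1.$$
They built tests for normality on this equation in [4] and [5]; see [6] for a survey.

The operator behind these tests is the harmonic oscillator, which is one Schrödinger operator among many. Could an anharmonic oscillator characterize some other distribution in the same way? We thus study the equation
$$\Delta\psi_X(t)=V(t)\psi_X(t),\tag{1.1}$$
in which both $V$ and $\mathbb P^X$ are unknown. Throughout, we assume $\mathbb E\|X\|^2<\infty$, which is equivalent to $\psi_X$ being twice continuously differentiable. We say that $X$ has the *entire potential* $V$ if $V$ is an entire function on $\mathbb C^d$ and (1.1) holds in some neighborhood of the origin of $\mathbb R^d$. No square integrability is required, and $V$ may be complex-valued.

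Let $\mathcal G_d$ be the class of distributions of sums $G+S$ of independent random vectors such that

* $G\sim\mathrm N_d(\mu,\Sigma)$, where $\Sigma$ is positive semidefinite and $\mu$ lies in the range $\mathcal R$ of $\Sigma$;
* $S\in\mathcal R^\perp$ and $\|S\|=b$ almost surely, for some constant $b\ge0$.

Our main result is as follows.

**Theorem 1.1.** *If $X$ has the entire potential $V$, the following statements are equivalent:*

a) $\displaystyle\liminf_{r\to\infty}\ r^{-1}\log^+\max_{x\in\mathbb R^d,\,\|x\|=r}|V(\mathrm ix)|=0$;

b) $\displaystyle\liminf_{r\to\infty}\ r^{-1}\log^+\log\mathbb E\,e^{r\|X\|}=0$;

c) *$V$ is a polynomial;*

d) $\mathbb P^X\in\mathcal G_d$.

*Moreover, each distribution in $\mathcal G_d$ has an entire potential, namely*
$$V(t)=(\Sigma t-\mathrm i\mu)^\top(\Sigma t-\mathrm i\mu)-\operatorname{tr}\Sigma-b^2.\tag{1.2}$$

Condition a) holds for each entire function of zero exponential type. If $\Sigma$ is singular, then $G+S$ is concentrated on a Lebesgue null set. We therefore obtain a characterization of normality that does not prescribe the potential.

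**Corollary 1.2.** *An absolutely continuous random vector is normal if and only if it has an entire potential that satisfies a). In particular, it is normal if $\Delta\psi_X/\psi_X$ agrees near the origin with a polynomial of any degree.*

The closest earlier results concern characteristic functions of the form $e^h$. Marcinkiewicz [10] proved that such a function is normal if $h$ is a polynomial. Ostrovskii [13] settled a conjecture of Linnik by admitting entire $h$ of zero exponential type, and Zimogljad [17] weakened the growth condition to b). See [8] for an account, and [9, 10, 12] for results on functions with few zeros or of a prescribed form. More recently, Michelen and Sahasrabudhe [11] and Eremenko and Fryntov [7] obtained stable versions, which assume a zero-free region.

**Remark 1.3.** Theorem 1.1 contains the theorems of Marcinkiewicz, Ostrovskii and Zimogljad. If $\psi_X=e^h$ with $h$ entire, then $X$ has the entire potential $\Delta h+\nabla h^\top\nabla h$. Under b), it follows that $\psi_X=\psi_G\psi_S$. Here $\psi_S$ is zero-free and of exponential type, so $S$ is constant by Hadamard's factorization theorem.

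In two respects, the present problem differs from the classical one. Solutions of (1.1) may have many zeros, and the hypothesis does not pass to one-dimensional projections. For example, the uniform distribution on the unit circle has the characteristic function $J_0(\|t\|)$ and the potential $-1$, whereas the potential $J_0''/J_0$ of its marginals has poles.

The paper is structured as follows. Section 2 transfers (1.1) to the moment generating function. In Section 3, we show that either of a) and b) forces $V$ to be a polynomial. Section 4 excludes degrees greater than two, and Section 5 treats the remaining case and completes the proof of Theorem 1.1. Section 6 gives applications to eigenfunctions, to posterior moments and to testing for normality, and Section 7 discusses sharpness. The proofs of three lemmas are deferred to Appendix A.

## 2 The moment generating function

In Sections 2 to 5, $X$ has the entire potential $V$. We put
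$$M(z)=\mathbb E\exp(z^\top X),\qquad W(z)=-V(-\mathrm iz),\qquad z\in\mathbb C^d.$$
On $\mathbb C^d$, the symbol $\Delta$ means $\sum_j\partial_j^2$, where $\partial_j=\partial/\partial z_j$.

**Lemma 2.1.** *The function $M$ is entire, and*
$$\Delta M(z)=W(z)M(z),\qquad z\in\mathbb C^d.\tag{2.1}$$

The proof is given in Appendix A.

Like every moment generating function, $M$ has the ridge property
$$|M(x+\mathrm iy)|\le M(x),\qquad x,y\in\mathbb R^d.\tag{2.2}$$
On $\mathbb R^d$, the function $K=\log M$ is convex, and $K(0)=0$. Under the tilted distribution $e^{x^\top y}\,\mathbb P^X(\mathrm dy)/M(x)$, the mean is $\nabla K(x)$, and the expected squared norm is $W(x)$. Hence $W(x)\ge\|\nabla K(x)\|^2$, and convexity gives
$$K(x)\le x^\top\nabla K(x)\le\|x\|\sqrt{W(x)},\qquad x\in\mathbb R^d.\tag{2.3}$$

For $r\ge1$, put
$$A(r)=\max_{x\in\mathbb R^d,\,\|x\|\le r}K(x),\qquad f(r)=\log\Big(1+\frac{A(r)}r\Big).$$
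Both functions are continuous and nonnegative. The maximum is attained on the sphere $\|x\|=r$, so (2.3) yields
$$f(r)\le\log2+\tfrac12\max_{x\in\mathbb R^d,\,\|x\|=r}\log^+W(x).\tag{2.4}$$
Moreover, $A(r)\le\log\mathbb E e^{r\|X\|}$. Thus each of the conditions a) and b) of Theorem 1.1 implies
$$\liminf_{r\to\infty}\frac{f(r)}r=0.\tag{2.5}$$

## 3 Potentials of subexponential growth

Inequality (2.4) bounds $M$ in terms of $W$. The next result goes in the opposite direction. It is a version, for tubes, of Nevanlinna's lemma on the logarithmic derivative.

**Lemma 3.1.** *There is a constant $C_0>0$, depending only on $d$, such that*
$$\tfrac12\log|W(z)|\le f(R)+C_0\Big(1+\frac{\|z\|}R\Big)$$
*whenever $z\in\mathbb C^d$ and $R\ge\max(1,2\|\operatorname{Re}z\|)$.*

The proof is given in Appendix A.

For purely imaginary $z$, the radius $R$ may be much smaller than $\|z\|$. The Poisson formula then bounds $f(r)$ by an average of values of $f$ at radii that are smaller in the mean, and this forces logarithmic growth.

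**Theorem 3.2.** *If (2.5) holds, then $W$ is a polynomial.*

*Proof.* Fix $\delta>0$. By (2.5), there are arbitrarily large $R\ge8$ such that $f(2R)+2C_0\le\delta R$. Fix such an $R$, a number $r\in[4,R/2]$ and a unit vector $v\in\mathbb R^d$. The function $g(\zeta)=\frac12\log|W(\zeta v)|$ is subharmonic on $\mathbb C$ or identically $-\infty$. Lemma 3.1, applied with the radii $2R$ and $1+\sqrt{r|y|}/8$, gives
$$g(\zeta)\le\delta R\quad(|\zeta|=R),\qquad g(\mathrm iy)\le h(y)\quad(y\in\mathbb R),$$
where
$$h(y)=f\Big(1+\frac{\sqrt{r|y|}}8\Big)+C_0\Big(1+8\sqrt{|y|/r}\Big)\ge0.$$

Consider the half-disc $\{|\zeta|<R,\ \operatorname{Re}\zeta>0\}$. Seen from the point $r$, its arc has harmonic measure $\frac4\pi\arctan(r/R)\le2r/R$. On its diameter, harmonic measure is dominated by that of the half-plane. Therefore
$$g(r)\le\frac1\pi\int_{-R}^R\frac{r\,h(y)}{r^2+y^2}\,\mathrm dy+2\delta r.$$

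Let $J$ have the density $2/(\pi(1+s^2))$, $s>0$, and put $\xi=1+r\sqrt J/8$. Since $\mathbb E\sqrt J=\sqrt2$ and $r\ge4$, we have $\mathbb E\xi\le r/2$. Furthermore, $rJ\le R$ implies $\xi\le R/2$. Taking the maximum over $v$ and using (2.4), we obtain
$$f(r)\le\mathbb E\big[f(\xi)\mathbf 1\{\xi\le R/2\}\big]+C_1+2\delta r,\qquad4\le r\le R/2,\tag{3.1}$$
where $C_1=\log2+C_0(1+8\sqrt2)$.

Put $c=(C_1+1)/\log2$, and let
$$F=\max_{1\le r\le R/2}\big(f(r)-c\log r-4\delta r\big)$$
be attained at $r_0$. Suppose that $F>0$ and $r_0\ge4$. We use (3.1) with $r=r_0$ and bound the random variable inside the expectation by $F+c\log\xi+4\delta\xi$. Jensen's inequality then gives
$$f(r_0)\le F+c\log(r_0/2)+2\delta r_0+C_1+2\delta r_0=f(r_0)-1,$$
which is impossible. Hence $F\le c_0:=\max_{1\le r\le4}f(r)$.

Letting first $R\to\infty$ and then $\delta\to0$, we conclude that $f(r)\le c_0+c\log r$ for each $r\ge1$. Now Lemma 3.1 with the radius $2\|z\|$ shows that $W(z)=O(\|z\|^{2c})$ as $\|z\|\to\infty$. The assertion follows from Liouville's theorem. ∎

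## 4 Polynomial potentials

Suppose that $W$ is a polynomial of degree $m>2$. Since $W\ge0$ on $\mathbb R^d$, its coefficients are real, $m$ is even, and its homogeneous part $W_m$ of top degree is nonnegative on $\mathbb R^d$. We fix a unit vector $v\in\mathbb R^d$ with $W_m(v)>0$ and put
$$\rho=\frac m2+1\ge3,\qquad\omega_k=e^{\mathrm i\pi k/\rho},\quad k=1,2.$$

Since $\omega_k^{m+2}=1$, the substitution $z=\omega_kx$ preserves the leading part of (2.1). By the ridge property, however, $M$ grows more slowly on $\omega_k\mathbb R^d$ than on $\mathbb R^d$. The next lemma shows that it must then decay.

**Lemma 4.1.** *There is some $c>0$ such that $|M(r\omega_kv)|\le\exp(-cr^\rho)$ for $k=1,2$ and all sufficiently large $r$.*

The proof is given in Appendix A.

**Theorem 4.2.** *If $W$ is a polynomial, its degree is at most two.*

*Proof.* Suppose that $m>2$, and let
$$F(\lambda)=M(\omega_1\lambda^{1/\rho}v),\qquad\operatorname{Im}\lambda\ge0,$$
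where $0\le\arg\lambda\le\pi$. This function is continuous on the closed half-plane and holomorphic in its interior, and $F(0)=1$. By (2.2) and (2.3), we have $|F(\lambda)|\le Ce^{C|\lambda|}$ for some $C>0$. Lemma 4.1 gives $|F(\lambda)|\le e^{-c|\lambda|}$ for real $\lambda$ of large modulus.

The function $F(\lambda)e^{\mathrm iC\lambda}$ is bounded on the real axis and on the positive imaginary axis. By the Phragmén–Lindelöf theorem, applied to both quadrants, it is bounded on the half-plane. A bounded holomorphic function on the half-plane whose boundary values have a divergent logarithmic integral vanishes identically. Since
$$\int_{\mathbb R}\frac{\log|F(\lambda)|}{1+\lambda^2}\,\mathrm d\lambda=-\infty,$$
we obtain $F\equiv0$, which contradicts $F(0)=1$. ∎

**Remark 4.3.** For $d=1$, the rotation by $\omega_k$ belongs to the classical theory of Stokes sectors, as does the fact that no nontrivial solution decays in two adjacent sectors; see Sibuya [15]. For $d\ge2$, we replace the asymptotic formulas of that theory by a comparison argument in the spirit of Agmon [1]. The barrier is built from the unknown function $M$ itself, and this allows $W_m$ to vanish in some directions.

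## 5 Quadratic potentials

**Theorem 5.1.** *If $W$ is a polynomial of degree at most two, then $\mathbb P^X\in\mathcal G_d$.*

*Proof.* Since $W\ge0$ on $\mathbb R^d$, we can write
$$W(x)=(x-x_0)^\top\Sigma^2(x-x_0)+c,$$
where $\Sigma$ is positive semidefinite and $x_0$ lies in its range $\mathcal R$. Tilting $\mathbb P^X$ by $e^{x_0^\top y}$ replaces $W(z)$ with $W(x_0+z)$. For a law in $\mathcal G_d$ with Gaussian part on $\mathcal R$, undoing this tilt only shifts the mean of that part within $\mathcal R$. We may thus assume $x_0=0$.

After a rotation, $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p,0,\dots,0)$ with $\sigma_j>0$ and $0\le p\le d$. We write $X=(X',X'')$ accordingly. Equation (2.1) at $z=\mathrm it$ reads
$$\mathbb E\big[\|X\|^2e^{\mathrm it^\top X}\big]=\Big(c-\sum_{j\le p}\sigma_j^2t_j^2\Big)\psi_X(t).$$
By Fourier inversion, each Schwartz function $\chi$ on $\mathbb R^d$ satisfies
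$$\mathbb E\Big[(\|X\|^2-c)\chi(X)-\sum_{j\le p}\sigma_j^2\,\partial_j^2\chi(X)\Big]=0.$$

Let $h_n$ be the Hermite functions, so that $-h_n''(y)+y^2h_n(y)=(2n+1)h_n(y)$. For $\alpha\in\mathbb N_0^p$, put $H_\alpha(x')=\prod_jh_{\alpha_j}(x_j/\sqrt{\sigma_j})$. Taking $\chi(x)=H_\alpha(x')\vartheta(x'')$ with a Schwartz function $\vartheta$, we obtain
$$\mathbb E\Big[\Big(2\sum_{j\le p}\alpha_j\sigma_j+\operatorname{tr}\Sigma+\|X''\|^2-c\Big)H_\alpha(X')\vartheta(X'')\Big]=0.\tag{5.1}$$

Since $H_0>0$ and $\vartheta$ is arbitrary, the case $\alpha=0$ shows that $\|X''\|^2=c-\operatorname{tr}\Sigma$ almost surely. Then (5.1) reduces to $\mathbb E[H_\alpha(X')\vartheta(X'')]=0$ for each $\alpha\ne0$.

A tempered distribution is determined by its Hermite coefficients. Hence the finite measure $B\mapsto\mathbb E[\mathbf 1\{X'\in B\}\vartheta(X'')]$ is a multiple of $H_0(x')\,\mathrm dx'$, and thus of $\mathrm N_p(0,\operatorname{diag}(\sigma_1,\dots,\sigma_p))$. Comparing total masses shows that the factor is $\mathbb E\vartheta(X'')$. So $X'$ has this normal law and is independent of $X''$. ∎

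**Proof of Theorem 1.1.** Each of a) and b) implies (2.5), and hence c) by Theorem 3.2. By Theorems 4.2 and 5.1, c) implies d).

Finally, let $X=G+S$ be as in the definition of $\mathcal G_d$. The gradients of $\psi_G$ and $\psi_S$ lie in the complexifications of $\mathcal R$ and $\mathcal R^\perp$, respectively. Therefore
$$\Delta\psi_X=\psi_S\Delta\psi_G+\psi_G\Delta\psi_S.$$
Since $\Delta\psi_S=-b^2\psi_S$, this yields (1.2). The potential is unique because $\psi_X\ne0$ near the origin, so a) holds. Condition b) follows from $\log\mathbb Ee^{r\|X\|}=O(r^2)$. ∎

## 6 Applications

We first return to the question raised in Section 1.

**Corollary 6.1.** *Let $V$ be a polynomial of degree greater than two, possibly with complex coefficients, and let $\lambda\in\mathbb C$. Then no nonzero solution $u\in C^2(\mathbb R^d)$ of $-\Delta u+Vu=\lambda u$ is positive definite.*

*Proof.* Otherwise, by Bochner's theorem, $u/u(0)$ is a characteristic function with the entire potential $V-\lambda$. This contradicts (1.2). ∎

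In particular, the Fourier transform of an integrable ground state for such a potential cannot be nonnegative, however small the anharmonic terms are.

In a Gaussian location model, a polynomial posterior mean forces a normal prior. Alghamdi and Calmon [2] derived this for $d=1$ from Marcinkiewicz's theorem; see also [3]. The next result uses only one scalar posterior moment, whatever the dimension.

**Corollary 6.2.** *Let $Y=\Theta+Z$, where $Z\sim\mathrm N_d(0,\mathrm I_d)$ is independent of an arbitrary random vector $\Theta$. Then $\mathbb E[\|\Theta\|^2\mid Y=y]$ is a polynomial in $y$ if and only if $\mathbb P^\Theta\in\mathcal G_d$.*

*Proof.* Let $\mathbb P^X$ be proportional to $e^{-\|\theta\|^2/2}\,\mathbb P^\Theta(\mathrm d\theta)$. Then $M$ is entire, and the posterior moment equals $\Delta M(y)/M(y)$. By analytic continuation and Theorem 1.1, it is a polynomial if and only if $\mathbb P^X\in\mathcal G_d$. Multiplication by $e^{\pm\|\theta\|^2/2}$, followed by normalization, preserves $\mathcal G_d$ whenever the total mass is finite. ∎

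Finally, let $X_1,X_2,\dots$ be independent copies of an absolutely continuous random vector $X$, and let $n\ge d+1$. As in [4], let $Y_{n,1},\dots,Y_{n,n}$ be the scaled residuals, which arise by standardizing $X_1,\dots,X_n$ with their sample mean and sample covariance matrix. We write $\psi_n$ for their empirical characteristic function. For fixed $a>0$ and $m\ge2$, put
$$U_{n,a}^{(m)}=n\min_{\deg Q\le m}\int_{\mathbb R^d}|\Delta\psi_n(t)-Q(t)\psi_n(t)|^2e^{-a\|t\|^2}\,\mathrm dt,$$
where $Q$ ranges over complex polynomials. The statistic $U_{n,a}$ of [5] uses the fixed polynomial $Q(t)=\|t\|^2-d$ instead. The next result shows that fitting the potential to the data does not destroy consistency.

**Corollary 6.3.** *The statistic $U_{n,a}^{(m)}$ is affine invariant. The level-$\alpha$ test that rejects normality for large values of $U_{n,a}^{(m)}$ is consistent against each absolutely continuous non-normal distribution with $\mathbb E\|X\|^2<\infty$.*

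*Proof.* A regular affine map of the data changes the scaled residuals by an orthogonal map, and this leaves the minimum unchanged. Under normality, $U_{n,a}$ converges in distribution by Theorem 3.1 of [5]. Since $U_{n,a}^{(m)}\le U_{n,a}$, the critical values stay bounded.

Under an alternative, we may assume that $X$ is standardized. The strong law of large numbers gives $n^{-1}\sum_j\|Y_{n,j}-X_j\|^2\to0$ almost surely. So the empirical law of the residuals converges almost surely to $\mathbb P^X$, weakly and together with its second moments. It follows that $\psi_n\to\psi_X$ and $\Delta\psi_n\to\Delta\psi_X$ pointwise, with $|\psi_n|\le1$ and $|\Delta\psi_n|\le d$.

By dominated convergence, all scalar products in the least squares problem converge. The limiting Gram matrix is nonsingular, because $\psi_X\ne0$ near the origin. Hence, almost surely,
$$\frac{U_{n,a}^{(m)}}n\to\min_{\deg Q\le m}\int_{\mathbb R^d}|\Delta\psi_X(t)-Q(t)\psi_X(t)|^2e^{-a\|t\|^2}\,\mathrm dt.$$
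This minimum is attained, and it is positive by Corollary 1.2. ∎

## 7 Concluding remarks

The growth conditions of Theorem 1.1 are best possible, even for absolutely continuous distributions. Let $X=Z+\tau\Pi e_1$, where $\tau>0$, $e_1$ is the first unit vector, $Z\sim\mathrm N_d(0,\mathrm I_d)$, and $\Pi$ is an independent Poisson variable with mean one. Then $X$ is not normal, and it has the entire potential
$$V(t)=t^\top t-d-(\tau^2+2\mathrm i\tau t_1)e^{\mathrm i\tau t_1}-\tau^2e^{2\mathrm i\tau t_1}.$$
The limits in a) and b) are $2\tau$ and $\tau$, respectively, and they can be made arbitrarily small.

The form of the operator matters as well. Each of the following extensions has an absolutely continuous non-normal solution.

* **Rational potentials.** The standardized Laplace law has the potential $(6t^2-4)/(2+t^2)^2$.
* **First-order terms.** The half-normal law satisfies $\psi''+t\psi'+\psi=0$.
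* **Higher powers of $\Delta$.** The ground state of $-\Delta+\|x\|^4$ is positive, see Theorem XIII.47 of [14]. Normalized to be a density, it has a characteristic function that satisfies $\Delta^2\psi=(\lambda-\|t\|^2)\psi$, where $\lambda$ is the lowest eigenvalue.

We leave two questions open. The first is whether $\Delta^k\psi_X=V\psi_X$ with a polynomial $V$ implies $\deg V\le2k$ for $k\ge2$. The second is whether Theorem 1.1 has a stable version like that of [7], in which a potential of small positive exponential type forces closeness to $\mathcal G_d$.

## A Proofs and auxiliary results

**Proof of Lemma 2.1.** For real $t$ near the origin, (1.1) reads
$$\mathbb E\big[\|X\|^2e^{\mathrm it^\top X}\big]=W(\mathrm it)\psi_X(t).\tag{A.1}$$
If $\mathbb E\|X\|^{2k}<\infty$, the right-hand side is $2k$ times continuously differentiable. The left-hand side is the Fourier transform of the finite positive measure $\|x\|^2\,\mathbb P^X(\mathrm dx)$, which therefore has moments of order $2k$. By induction, $X$ has moments of every order.

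Fix $j\le d$, and let $X^{(j)}$ be the $j$th component of $X$ and $e_j$ the $j$th unit vector. Write $W(\zeta e_j)=\sum_lw_l\zeta^l$ and $b_n=\mathbb E|X^{(j)}|^n/n!$. We compare the Taylor coefficients of order $2k$ along $e_j$ in (A.1). Since $|X^{(j)}|\le\|X\|$, this gives
$$(2k+1)(2k+2)\,b_{2k+2}\le\sum_{l=0}^{2k}|w_l|\,b_{2k-l}.$$
Moreover, $b_{2l+1}^2\le2b_{2l}b_{2l+2}$ by the Cauchy–Schwarz inequality.

For $R>0$, put $c_k=\max_{l\le k}b_{2l}R^{2l}$. Then $b_nR^n\le\sqrt2\,c_k$ for $n\le2k$, and thus
$$b_{2k+2}R^{2k+2}\le\frac{\sqrt2\,R^2\sum_l|w_l|R^l}{(2k+1)(2k+2)}\,c_k.$$
The series converges because $W$ is entire, so the right-hand side is at most $c_k$ for large $k$. Hence $(c_k)$ is eventually constant, and $(b_nR^n)$ is bounded. As $R$ and $j$ are arbitrary, $M$ is entire. Equation (2.1) follows from (A.1) by the identity theorem. ∎

The proof of Lemma 3.1 uses a classical lemma of Landau, see Lemma $\alpha$ in Section 3.9 of [16]. Let $F$ be holomorphic on $|\zeta|\le1$, with $|F|<e^D|F(0)|$ for some $D\ge1$. Let $a_1,\dots,a_n$ be its zeros in $|\zeta|\le1/2$, counted with multiplicity. Then
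$$\Big|\frac{F'(\zeta)}{F(\zeta)}-\sum_{k=1}^n\frac1{\zeta-a_k}\Big|\le CD,\qquad|\zeta|\le\tfrac14,$$
where $C$ is an absolute constant. Furthermore, $n\le D/\log2$ by Jensen's formula.

We now use $F''/F=(F'/F)^2+(F'/F)'$ and apply Cauchy's estimate to the holomorphic remainder. With a new absolute constant, this gives
$$\Big|\frac{F''(\zeta)}{F(\zeta)}\Big|^{1/2}\le2\sum_{k=1}^n\frac1{|\zeta-a_k|}+CD,\qquad|\zeta|\le\tfrac18.$$
Integration with respect to planar Lebesgue measure yields
$$\int_{|\zeta|\le1/8}\Big|\frac{F''(\zeta)}{F(\zeta)}\Big|^{1/2}\mathrm d\zeta\le C'D\tag{A.2}$$
for an absolute constant $C'$.

**Proof of Lemma 3.1.** In this proof, $C$ denotes constants that depend only on $d$, and $B(z,s)$ is a ball in $\mathbb C^d=\mathbb R^{2d}$. The function
$$u=1+A(R)-\log|M|$$
is superharmonic. By (2.2), we have $u\ge1$ on the tube $\mathcal T=\{\|\operatorname{Re}z\|\le R\}$. Put $\eta=R/4$, and let $I(z)$ be the mean of $u$ over $B(z,\eta)$.

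If $\|\operatorname{Re}z\|\le R/2$ and $\|z'-z\|\le\eta$, then $B(z',\eta)\subset B(z,2\eta)\subset\mathcal T$. Means of a superharmonic function over concentric balls do not increase with the radius, so $I(z')\le4^dI(z)$. We start from $I(0)\le u(0)=1+A(R)$ and move along the segment from $0$ to $z$ in steps of length at most $\eta$. This gives
$$I(z)\le4^{d(1+4\|z\|/R)}\,(1+A(R)),\qquad\|\operatorname{Re}z\|\le R/2.\tag{A.3}$$

Fix such a $z$, and let $z'\in B(z,\eta)$ satisfy $M(z')\ne0$. The points $z'+\eta\zeta e_j$ with $|\zeta|\le1$ lie in $\mathcal T$. Hence (A.2) applies to $F(\zeta)=M(z'+\eta\zeta e_j)$ with $D=u(z')$, and we obtain
$$\eta\int_{|\zeta|\le1/8}\Big|\frac{\partial_j^2M}M(z'+\eta\zeta e_j)\Big|^{1/2}\mathrm d\zeta\le Cu(z').$$
We integrate this inequality over $z'\in B(z,\eta)$. For $|\zeta|\le1/8$, the translate $B(z,\eta)+\eta\zeta e_j$ contains $B(z,\eta/2)$. By Fubini's theorem, the mean of $|\partial_j^2M/M|^{1/2}$ over $B(z,\eta/2)$ is therefore at most $CI(z)/R$.

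Since $W$ is entire, $|W|^{1/2}$ is subharmonic. By (2.1), it is bounded almost everywhere by $\sum_j|\partial_j^2M/M|^{1/2}$. Thus $|W(z)|^{1/2}\le CI(z)/R$. The assertion follows from (A.3) and $(1+A(R))/R\le e^{f(R)}$. ∎

**Proof of Lemma 4.1.** Fix $\omega\in\{\omega_1,\omega_2\}$, and put $\kappa=\cos(\pi/\rho)$. Since $\rho\ge3$, we have $|\operatorname{Re}\omega|\le\kappa<1$. In what follows, $x$ is real, and $C$ denotes constants that depend only on $W$.

The function $u(x)=M(\omega x)$ satisfies $\Delta u=qu$, where $q(x)=\omega^2W(\omega x)$. Since $\omega^{m+2}=1$, the polynomial $q-W_m$ has degree less than $m$. Put $\ell=\log|u|$. Near a point where $u\ne0$, write $u=e^{\ell+\mathrm i\theta}$. Taking the real part of $\Delta u/u$ gives
$$\Delta\ell+\|\nabla\ell\|^2=\operatorname{Re}q+\|\nabla\theta\|^2\ge\operatorname{Re}q.\tag{A.4}$$

To construct a barrier, let
$$N(x)=\mathbb E\cosh(x^\top X)=\tfrac12\big(M(x)+M(-x)\big),\qquad L=\log N,\qquad\overline W=\frac{\Delta N}N.$$
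The function $L$ is convex and nonnegative, and $L(0)=0$. The value $\overline W(x)$ is a convex combination of $W(x)$ and $W(-x)$, and $W_m$ is even. Hence
$$\operatorname{Re}q(x)\ge\overline W(x)-C(1+\|x\|)^{m-1}.\tag{A.5}$$
Since $N$ is the moment generating function of $X$ multiplied by an independent random sign, the argument for (2.3) gives
$$L(x)\le\|x\|\,\overline W(x)^{1/2}\le C(1+\|x\|)^\rho.\tag{A.6}$$
Finally, (2.2) yields $|u(x)|\le M((\operatorname{Re}\omega)x)\le2N(\kappa x)$. By convexity of $L$,
$$\ell(x)\le\log2+\kappa L(x).\tag{A.7}$$

*Step 1.* We show that
$$\max_{\|x\|\le r}\ell(x)=o(r^\rho)\quad\text{as }r\to\infty.\tag{A.8}$$
The maximum is nonnegative because $\ell(0)=0$, so only an upper bound is needed.

Fix $\varepsilon\in(0,1)$. For $r\ge1$, let $h=\max_{\|x\|\le r}L(x)$, so that $h\le Cr^\rho$ by (A.6). Put
$$g=\log(1+e^{-h}N),\qquad p(x)=\varepsilon r^\rho\log\Big(1+\frac{\|x\|^2}{r^2}\Big),\qquad\Phi=\ell-\kappa g-p.$$
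Then $g\ge\max(0,L-h)$ everywhere, and $g\le\log2$ on $\{\|x\|\le r\}$. Moreover,
$$\Delta g+\|\nabla g\|^2=\frac{e^{-h}\Delta N}{1+e^{-h}N}\le\overline W.$$

By (A.7), we have $\Phi\le\log2+\kappa h-p$, whereas $\Phi(0)\ge-\log2$. The upper semicontinuous function $\Phi$ therefore attains its maximum over $\mathbb R^d$ at some point $x_*$. At this point, $u(x_*)\ne0$ and $p(x_*)\le Cr^\rho$. The latter inequality gives $\|x_*\|\le\Lambda r$, where $\Lambda$ depends on $\varepsilon$ but not on $r$.

At $x_*$, we have $\nabla\ell=\kappa\nabla g+\nabla p$ and $\Delta\ell\le\kappa\Delta g+\Delta p$. Convexity of the squared norm gives
$$\|\kappa\nabla g+\nabla p\|^2\le\kappa\|\nabla g\|^2+\frac{\|\nabla p\|^2}{1-\kappa}.$$
Inserting these relations into (A.4) and using (A.5), we obtain
$$(1-\kappa)\overline W(x_*)\le C(1+\|x_*\|)^{m-1}+\Delta p(x_*)+\frac{\|\nabla p(x_*)\|^2}{1-\kappa}.$$

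We multiply by $\|x_*\|^2$ and use (A.6), together with the bounds
$$\|x\|\,\|\nabla p(x)\|\le2\varepsilon r^\rho,\qquad\|x\|^2\Delta p(x)\le2d\varepsilon r^\rho.$$
Since $m+1=2\rho-1$, it follows that
$$L(x_*)^2\le\frac{4\varepsilon^2r^{2\rho}}{(1-\kappa)^2}+O(r^{2\rho-1}),$$
where the implied constant may depend on $\varepsilon$.

For $\|x\|\le r$, we now have
$$\ell(x)\le\Phi(x_*)+\log2+\varepsilon r^\rho\le2\log2+L(x_*)+\varepsilon r^\rho.$$
Here, the second inequality uses $\Phi\le\ell$ and (A.7). Thus
$$\limsup_{r\to\infty}\ r^{-\rho}\max_{\|x\|\le r}\ell(x)\le\varepsilon\Big(1+\frac2{1-\kappa}\Big),$$
and (A.8) follows because $\varepsilon$ is arbitrary.

*Step 2.* Choose $\beta>0$ and $\delta\in(0,1)$ such that $W_m(x)\ge2\beta^2$ whenever $\|x-v\|\le\delta$. Let $B_r$ be the closed ball with centre $rv$ and radius $\delta r$, and put
$$\widetilde p(x)=\tfrac14\beta r^{\rho-2}\|x-rv\|^2.$$
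For large $r$, we have on $B_r$
$$\Delta\widetilde p+\|\nabla\widetilde p\|^2\le\tfrac12d\beta r^{\rho-2}+\tfrac14\beta^2r^m<\beta^2r^m\le\operatorname{Re}q.$$
In view of (A.4), the function $\ell-\widetilde p$ cannot have a finite local maximum in the interior of $B_r$. Since $B_r\subset\{\|x\|\le2r\}$, relation (A.8) yields
$$\log|M(r\omega v)|=\ell(rv)\le\max_{\partial B_r}(\ell-\widetilde p)\le o(r^\rho)-\tfrac14\beta\delta^2r^\rho.$$
The assertion follows with $c=\beta\delta^2/8$. ∎
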